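\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{remark}{Remark}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Mobility Has Diminishing Returns in D2D Caching Networks with Exponential Inter-Contact and Mixed-Exponential Contact Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a device-to-device (D2D) caching network, the \emph{data offloading ratio} is the share of the demand that users collect from one another before a deadline. For a fixed transmission rate, Wang, Zhang, Song and Letaief proved that a beta approximation of this ratio increases with the user speed, and observed in simulations that the increase slows down. In this paper, we prove this observation for the exact ratio and determine the sign of every derivative. For independent, heterogeneous user pairs with exponential inter-contact times and mixed-exponential contact times, the derivative of the ratio with respect to the common speed is completely monotone. In particular, the ratio is strictly increasing and strictly concave whenever D2D delivery is possible. The same holds for dependent pairs if the set of helpers in contact is a reversible Markov chain. The condition on the contact times is necessary for complete monotonicity at all deadlines, and concavity can fail if the inter-contact times are also mixtures. Finally, for independent pairs whose contact and inter-contact times have decreasing failure rates, we give an explicit lower bound on the gain from speeding up a single pair.
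\end{abstract}

\section{Introduction}

When popular files are stored on mobile devices, a request can be served over device-to-device (D2D) links instead of by the base station (BS). How much is served in this way depends on how the users move. Faster users meet more often but part sooner, so it is not evident whether speed helps, or how its benefit varies.

Wang, Zhang, Song and Letaief \cite{wang17} studied this question with independent user pairs and exponential contact and inter-contact times. They replaced the communication time by a beta random variable with the same mean and variance. For identical pairs, they proved that the resulting approximate offloading ratio increases with the speed \cite[Prop.~2]{wang17}. The journal version \cite{wang18} allows heterogeneous pairs and keeps the approximation. Both papers report, from simulations only, that the rate of increase falls as the speed grows.

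Related comparisons were developed for Ross's conjectures in queueing theory \cite{chang,bauerle,hupan,miyoshi}; see \cite{leskela} for an overview. They apply to Markov processes that are stochastically monotone in both directions of time. In the exponential model, they already imply that the exact ratio is nondecreasing. Two-time comparisons under forward monotonicity appear in \cite{kella}. Recently, Holmes and Peres \cite{holmes} showed that a uniform speed-up of a finite Markov chain reduces its expected multiple-cover times.

These results do not show whether the offloading gain is concave in the speed. Moreover, measured contact and inter-contact times often follow power laws over a wide range \cite{chaintreau,karagiannis}, which the model of \cite{wang17,wang18} excludes.

In this paper, we analyze the exact ratio $\cP(s)$ at speed factor $s$. As in \cite{wang17}, the transmission rate is fixed, and some request can be served by D2D links. Suppose that the pairs are independent, with exponential inter-contact times and mixed-exponential contact times. Our main result, Proposition~\ref{main}, is that
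\[
(-1)^{k+1}\cP^{(k)}(s)>0\qquad\text{for all }k\ge1,\ s>0 .
\]
This covers the model of \cite{wang17,wang18}. The case $k=1$ is the exact form of their theorem, and $k=2$ is their empirical observation. The result also holds for dependent pairs when the set of helpers in contact is a reversible Markov chain. Proposition~\ref{converse} shows that the class of contact times cannot be enlarged, and that concavity can fail with mixed-exponential inter-contact times. Monotonicity is more robust. Proposition~\ref{dfr} proves it, with an explicit gain and a separate speed for each pair, for independent pairs whose two durations have decreasing failure rates.

The proof of the main result identifies the fraction left to the BS with a multiple of Tak\'acs' expression \cite{takacs} for the probability that an M/G/1 queue is empty. The user speed plays the role of time in that queue. The idea that mixtures of exponentials propagate through the M/G/1 equations is due to Keilson \cite{keilson}, and the M/M/1 case is worked out in \cite{abate}. We combine several helpers by multiplying return probabilities, as in Kingman's theory of regenerative phenomena \cite{kingman}. Proposition~\ref{dfr} uses a coupling in the manner of Brown \cite{brown}.

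\section{System Model and Performance Metric}

This section recalls the model of \cite{wang17}, with more general mobility assumptions, and defines the performance metric.

\subsection{User Mobility Model}

The users are indexed by $\mathcal S=\{1,\dots,N_u\}$. The \emph{timeline} of the pair $\{i,j\}$ is a stationary right-continuous process $H_{i,j}(t)$, equal to $1$ when the two users are in contact and to $0$ otherwise. Unless stated otherwise, the timelines are independent alternating renewal processes. Thus each pair has independent contact and inter-contact times, drawn from two laws on $(0,\infty)$ with finite means. These laws may depend on the pair.

Multiplying all user speeds by $s>0$ turns $H_{i,j}(t)$ into $H_{i,j}(st)$, as in \cite[Lemma~2]{wang17}.

\begin{defn}
A function $g$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^kg^{(k)}\ge0$ for all $k\ge0$. By Bernstein's theorem, this means that $g$ is the Laplace transform of a positive measure on $[0,\infty)$. A duration $U$ is \emph{mixed-exponential} if $\Pr[U>t]$ is completely monotone. It has a \emph{decreasing failure rate} (DFR) if $\Pr[U>t]=\exp(-\int_0^t r(y)dy)$ with $r$ nonincreasing.
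\end{defn}

Mixed-exponential laws are DFR. They include the exponential, hyperexponential and Pareto (Lomax) laws, Lomax tails with an exponential cutoff, and the gamma and Weibull laws of shape at most one.

\subsection{Caching and File Transmission Model}

Every file in the library $\mathcal F$ has size $C$. Let $x_{j,f}=1$ if user $j$ stores file $f$, and $x_{j,f}=0$ otherwise. User $i$ asks for $f$ with probability $p^r_{i,f}$. The \emph{helpers} of the request $(i,f)$ are the users in $\mathcal J=\{j\ne i:x_{j,f}=1\}$. Data arrive at rate $R$ whenever at least one helper is in contact. The BS supplies whatever is missing at the deadline $T>C/R$. We write
\[
a=C/R,\qquad b=T-a
\]
for the required download time and the slack.

A request is \emph{servable} if $p^r_{i,f}>0$, $x_{i,f}=0$ and $\mathcal J\ne\emptyset$. The cache placement is arbitrary, except that we assume at least one servable request.

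\subsection{Performance Metric}

For a given request, let $Z(t)=\prod_{j\in\mathcal J}[1-H_{i,j}(t)]$. The user is \emph{idle} when $Z=1$ and \emph{connected} when $Z=0$. The communication time and the offloading ratio of the request are
\[
T^c=\int_0^T[1-Z(st)]\,dt,\qquad
\cP_{i,f}(s)=\E\min\Big(\frac{T^c}{a},1\Big).
\]
The data offloading ratio of the network is
\begin{equation}\label{ratio}
\cP(s)=\frac1{N_u}\sum_{i,f}p^r_{i,f}
\big[x_{i,f}+(1-x_{i,f})\cP_{i,f}(s)\big].
\end{equation}
Only the terms of servable requests depend on $s$.

The main result requires each servable request to satisfy one of the following conditions.
\begin{itemize}
\item[(A)] The timelines between the user and its helpers are independent, with exponential inter-contact times and mixed-exponential contact times.
\item[(B)] The set of helpers in contact is a stationary, irreducible, reversible continuous-time Markov chain, whose states include $\emptyset$ and at least one other set.
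\end{itemize}
Under (B), the timelines need not be independent or of renewal type. For example, helpers may arrive and leave in groups. The model of \cite{wang17,wang18} satisfies both conditions.

\section{Data Offloading Ratio Analysis}\label{exact}

In this section, we derive an exact expression for the ratio of a servable request. We assume either (B), or independent timelines with exponential inter-contact times. In the latter case, the contact times may be arbitrary.

\subsection{Communication Time Analysis}

Define
\[
q=\Pr[Z(0)=1],\qquad p(t)=\Pr[Z(t)=1\mid Z(0)=1],
\]
and let $\hat p(\theta)=\int_0^\infty e^{-\theta t}p(t)dt$. Note that $0<q<1$.

While the user is idle, the system has no memory. Hence, given $Z(0)=1$, the future consists of independent idle and connected periods. The idle periods are exponential with some rate $\Lambda$. The connected periods are copies of a variable $V$, which is finite by stationarity and Poincar\'e recurrence.

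Let $\tau(y)$ be the connected time accumulated before the total idle time exceeds $y$. Expectations involving $\tau$ are always taken given $Z(0)=1$. Then $\tau$ is a compound Poisson process, with
\[
\E e^{-\theta\tau(y)}=e^{-y\Phi(\theta)},\qquad
\Phi(\theta)=\Lambda\big(1-\E e^{-\theta V}\big).
\]
For $\theta<0$, we allow $\Phi(\theta)=-\infty$.

\begin{lem}\label{clock}
For $\theta>0$, we have $\hat p(\theta)=1/(\theta+\Phi(\theta))$. For $s>0$,
\begin{equation}\label{loss}
1-\cP_{i,f}(s)=q\,\E\Big(1-\frac{\tau(sb)}{sa}\Big)^+ .
\end{equation}
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Exact Data Offloading Ratio}

Lemma~\ref{clock} reduces the dependence on the speed to a scalar equation, whatever the number of helpers.

\begin{prop}\label{transform}
Under the assumptions of this section, for every $z>0$,
\begin{equation}\label{lt}
\int_0^\infty e^{-zs}\,[1-\cP_{i,f}(s)]\,ds=\frac{q}{a\,\omega(z)},
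\end{equation}
where $\omega(z)$ is the unique positive root of
\begin{equation}\label{root}
a\omega-b\Phi(\omega)=z .
\end{equation}
\end{prop}
\begin{proof}
See Appendix A.
\end{proof}

Equation \eqref{root} can also be written as $T\omega-b/\hat p(\omega)=z$. In the model of \cite{wang17,wang18}, the contact and inter-contact rates are $\lambda^C_{i,j}$ and $\lambda^I_{i,j}$, and
\[
p(t)=\prod_{j\in\mathcal J}
\frac{\lambda^C_{i,j}+\lambda^I_{i,j}e^{-(\lambda^C_{i,j}+\lambda^I_{i,j})t}}
{\lambda^C_{i,j}+\lambda^I_{i,j}} .
\]
The equation is then algebraic.

\section{Effect of Mobile User Speed}

We first determine how the ratio depends on a common speed factor, and examine the assumptions needed. We then let the speed of one pair vary.

\subsection{Communication Time Analysis}

A \emph{Stieltjes function} is a finite function on $(0,\infty)$ of the form $c+\int_{[0,\infty)}(z+x)^{-1}m(dx)$, with $c\ge0$ and $m$ a positive measure. A function $g$ is a \emph{complete Bernstein function} if $g(z)/z$ is a Stieltjes function. We use two facts from \cite[Chs.~6--7]{ssv}.
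\begin{itemize}
\item[(F1)] A positive function $g$ is a complete Bernstein function if and only if $1/g$ is a Stieltjes function.
\item[(F2)] Complete Bernstein functions are closed under positive linear combinations, composition, and finite pointwise limits.
\end{itemize}

\begin{lem}\label{cbf}
Under (A) or (B), $\Phi$ is a complete Bernstein function, and $\E\tau(1)=(1-q)/q$.
\end{lem}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Mobile User Speed}

Combining Lemma~\ref{cbf} with Proposition~\ref{transform} gives the main result.

\begin{prop}\label{main}
Suppose that every servable request satisfies (A) or (B). Then there is a finite, nonzero, positive measure $\nu$ on $(0,\infty)$ such that
\begin{equation}\label{rep}
\cP(s)=\cP(\infty)-\int_{(0,\infty)}e^{-sx}\,\nu(dx).
\end{equation}
Consequently, $(-1)^{k+1}\cP^{(k)}(s)>0$ for all $k\ge1$ and $s>0$. In particular, $\cP$ is strictly increasing and strictly concave. The same holds for the ratio $\cP_{i,f}$ of each servable request, whose limits are
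\[
\cP_{i,f}(0+)=1-q,\qquad
\cP_{i,f}(\infty)=\min\{1,(1-q)T/a\}.
\]
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

The representation also turns an asymptotic decay rate into a bound that is valid at every speed.

\begin{cor}\label{rate}
For a servable request satisfying (A) or (B), let $\Delta(s)=\cP_{i,f}(\infty)-\cP_{i,f}(s)$ and $I=\sup_{\theta\in\mathbb R}[b\Phi(\theta)-a\theta]$. Then
\[
\Delta(s)\le\Delta(0+)\,e^{-Is}\qquad\text{for all }s>0 .
\]
No exponent larger than $I$ is possible, whatever the constant in front.
\end{cor}
\begin{proof}
See Appendix C.
\end{proof}

The next proposition concerns the two distributional assumptions in (A).

\begin{prop}\label{converse}
Consider a request with one helper.
\begin{enumerate}
\item Let the inter-contact time be exponential, and fix $a$. Then $\cP_{i,f}$ has a completely monotone derivative for every deadline $T>a$ if and only if the contact time is mixed-exponential.
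\item Let $T=1$ and $a=1/2$. Let both durations have the survival function $(1-\frac1n)e^{-nt}+\frac1ne^{-t}$. Then $\cP_{i,f}$ is not concave when $n$ is sufficiently large.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix D.
\end{proof}

\subsection{Speed of a Single User Pair}

Although concavity can fail for DFR durations, monotonicity holds even pair by pair. We now give each pair its own factor $s_{i,j}>0$, so that its timeline is $H_{i,j}(s_{i,j}t)$.

For a timeline $H$, let $\bar F_1$ and $\bar F_0$ be the survival functions of the contact and inter-contact times. Let $\mu$ be the sum of their means, and put $\varepsilon(\ell)=\bar F_0(\ell)\bar F_1(\ell)$. For DFR durations, $\varepsilon(\ell)>0$ for all $\ell$. For a nondecreasing function $K$ of finitely many binary variables, write $\osc K=K(1,\dots,1)-K(0,\dots,0)$.

\begin{lem}\label{gap}
Let both durations of $H$ be DFR. Let $K$ and $G$ be nondecreasing, let $(u_l)$ and $(v_m)$ be finite families of nonnegative numbers, and set
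\[
J(d)=\E\big[K\big((H(-u_l))_l\big)\,G\big((H(d+v_m))_m\big)\big].
\]
If $0\le d<d'$, and all $d'+u_l$ and $v_m$ are at most $\ell$, then
\[
J(d)-J(d')\ge\frac{d'-d}{\mu}\,\varepsilon(\ell)^2\,\osc K\,\osc G .
\]
\end{lem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{prop}\label{dfr}
Let $j$ be a helper of the servable request $(i,f)$. Suppose that $H_{i,j}$ has DFR contact and inter-contact times and is independent of the other timelines, whose joint law is arbitrary. Raising $s_{i,j}$ alone from $s$ to $s'>s$ increases $\cP_{i,f}$ by at least
\begin{equation}\label{gain}
(s'-s)\,\frac{b}{\mu}\,\varepsilon(s'T)^2\,\eta .
\end{equation}
Here $\mu$ and $\varepsilon$ refer to $H_{i,j}$, and $\eta$ is the probability that no other helper is in contact with $i$ during $[0,T]$.

In particular, if all pairs are independent with DFR durations, then $\cP$ is nondecreasing in each $s_{i,j}$ and strictly increasing in the common speed.
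\end{prop}
\begin{proof}
See Appendix F.
\end{proof}

\begin{remark}
For one helper with exponential inter-contact times, \eqref{loss} shows that the slope of $\cP_{i,f}$ at $s=0$ is $q\Lambda b=b/\mu$. Hence the constant in \eqref{gain} cannot be improved.
\end{remark}

\section{Examples}

We illustrate the results with three cases that can be evaluated by hand.

\emph{Exponential durations.} Take one helper, and put $\alpha=\lambda^Ib$, $\gamma=\lambda^Ca$ and $x_\pm=(\sqrt\alpha\pm\sqrt\gamma)^2$. Solving \eqref{root} gives
\[
\frac1{a\omega(z)}=
\frac{\gamma-\alpha-z+\sqrt{(z+x_-)(z+x_+)}}{2\gamma z}.
\]
By Stieltjes inversion,
\[
\Delta(s)=q\int_{x_-}^{x_+}e^{-sx}\,
\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\gamma x}\,dx .
\]
This is the M/M/1 spectral density of \cite{abate}. Here $I=x_-$, which vanishes exactly when the mean communication time equals $a$.

\emph{Constant contact times.} Take one helper with inter-contact rate $\lambda^I$ and contacts of length $1$. Let $a=1$ and $\alpha=\lambda^Ib$. For $1\le s\le2$, \eqref{loss} gives
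\[
1-\cP_{i,f}(s)=qe^{-\alpha s}[1+\alpha(s-1)].
\]
Thus $\cP_{i,f}''(s)=q\alpha^2e^{-\alpha s}[1-\alpha(s-1)]$, which is positive just above $s=1$. Exponential inter-contact times alone therefore do not give concavity.

\emph{A faster pair can lower the ratio.} Let the first helper have inter-contact rate $\lambda$ and contact time $U$, where $F(t)=\Pr[U\le t]=o(t)$ as $t\to0$. This holds for every gamma or Weibull law of shape above one. Let $q_1=1/(1+\lambda\E U)$ and $p_1$ be the idle and return probabilities for this helper alone. Let a second helper have constant inter-contact time $\delta$ and contact time $1-\delta$. Take $T=3/2$ and $b=\delta$, and apply the factor $s$ to the first pair only.

The BS is needed only if the window meets two inter-contact times of the second helper. This has probability $1/2+O(\delta)$, and the two are one time unit apart. With probability $1-O(\delta)$, the first helper does not switch during either of them. Hence
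\[
a\,[1-\cP_{i,f}]/\delta\to q_1p_1(s)/2\qquad(\delta\to0).
\]
If $\cP_{i,f}$ were nondecreasing in $s$ for all $\lambda$ and $\delta$, then $p_1$ would be nonincreasing, and so at least its limit $q_1$. Summing over the inter-contact times that can start before $t$ would give, for small $t$,
\[
\frac{q_1t}{2}\le\int_{t/2}^tp_1(u)du
\le\frac1\lambda\Big[e^{-\lambda t/2}+\sum_{k\ge1}F(t)^k\Big].
\]
Multiplying by $\lambda$ and letting $\lambda\to\infty$ yields $t/(2\E U)\le F(t)/(1-F(t))$, contrary to $F(t)=o(t)$. Thus, among gamma and Weibull contact times, the DFR condition in Proposition~\ref{dfr} is sharp.

\section{Conclusions}

We studied the exact data offloading ratio at a fixed transmission rate. For independent pairs with exponential inter-contact and mixed-exponential contact times, and for reversible Markov contact sets, its derivative in the common speed is completely monotone. This proves the diminishing returns observed in \cite{wang17,wang18}. For independent pairs with DFR durations, concavity may fail, but speeding up any pair never lowers the ratio. We do not know whether, in the exponential model, the ratio is also concave in the speed of a single pair.

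\section*{Appendix}

\subsection{Proof of Lemma~\ref{clock} and Proposition~\ref{transform}}

Given $Z(0)=1$, use the accumulated idle time $y$ as the variable of integration. This gives
\[
\int_0^\infty e^{-\theta t}Z(t)dt=\int_0^\infty e^{-\theta(y+\tau(y))}dy .
\]
Taking expectations yields $\hat p(\theta)=1/(\theta+\Phi(\theta))$.

Next let $s=1$, and put $N(t)=\int_t^TZ(u)du$. Since $T^c=T-N(0)$, we have
\[
(a-T^c)^+=(N(0)-b)^+=\int_0^TZ(t)\ind\{N(t)>b\}\,dt .
\]
By stationarity, the expectation of the right-hand side is
\[
q\int_0^T\Pr\Big[\int_0^uZ(t)dt>b\;\Big|\;Z(0)=1\Big]du .
\]
The event in this expression is $\{u>b+\tau(b)\}$. Therefore $\E(a-T^c)^+=q\,\E(a-\tau(b))^+$. For general $s$, the variable $sT^c$ is the communication time at unit speed in a window of length $sa+sb$. Replacing $(a,b)$ by $(sa,sb)$ and dividing by $sa$ proves \eqref{loss}.

Now let $Y(s)=as-\tau(bs)$. This is a L\'evy process with positive drift and no positive jumps, and
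\[
\log\E e^{\theta Y(1)}=a\theta-b\Phi(\theta).
\]
This function is convex, vanishes at $0$, and tends to infinity. So \eqref{root} has a unique positive root.

Let $\sigma_x=\inf\{s:Y(s)>x\}$. For such a process, \cite[Ch.~VII, Thm.~1 and Cor.~3]{bertoin} give $\E e^{-z\sigma_x}=e^{-x\omega(z)}$, with $e^{-\infty}=0$, and Kendall's identity
\[
s\Pr[\sigma_x\in ds]\,dx=x\Pr[Y(s)\in dx]\,ds,\qquad x,s>0 .
\]
It follows that
\[
\int_0^\infty e^{-zs}\,\frac{\E Y(s)^+}{s}\,ds
=\int_0^\infty e^{-x\omega(z)}dx=\frac1{\omega(z)} .
\]
By \eqref{loss}, $1-\cP_{i,f}(s)=q\,\E Y(s)^+/(as)$, which proves \eqref{lt}.

\subsection{Proof of Lemma~\ref{cbf}}

We first show that $p$ is completely monotone with limit $q$.

Assume (A). Let helper $j$ have inter-contact rate $\lambda_j$ and contact time $U_j$, with $\Pr[U_j>t]=\int e^{-xt}M_j(dx)$. Let $p_j$ be the return probability for this helper alone. By Lemma~\ref{clock},
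\[
\frac1{\hat p_j(\theta)}=\theta+\lambda_j\int\frac{\theta}{\theta+x}\,M_j(dx).
\]
This is a complete Bernstein function. By (F1), $\hat p_j$ is a Stieltjes function, and it vanishes at infinity. Since $p_j$ is right-continuous, uniqueness of Laplace transforms shows that $p_j$ is completely monotone. Its limit is
\[
\lim_{\theta\downarrow0}\theta\hat p_j(\theta)=\frac1{1+\lambda_j\E U_j}=\Pr[H_{i,j}(0)=0].
\]
By independence, $p=\prod_jp_j$. A product of completely monotone functions is completely monotone, so the claim follows.

Assume (B). By reversibility, conjugating the generator by a positive diagonal matrix gives a symmetric negative semidefinite matrix. This conjugation preserves the diagonal entries of the transition matrices. The spectral theorem thus gives $p(t)=\sum_kc_ke^{-x_kt}$ with $c_k,x_k\ge0$. Irreducibility gives $p(t)\to q$.

In both cases $\hat p$ is a Stieltjes function. By (F1),
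\[
\theta+\Phi(\theta)=\frac1{\hat p(\theta)}
=c\,\theta+\int\frac{\theta}{\theta+x}\,m(dx)
\]
for some $c\ge0$ and positive measure $m$. Since $0\le\Phi\le\Lambda$, dividing by $\theta$ and letting $\theta\to\infty$ gives $c=1$. Hence $\Phi$ is a complete Bernstein function. Finally, $\theta\hat p(\theta)\to q$ as $\theta\downarrow0$, so $\E\tau(1)=\Phi'(0+)=1/q-1$.

\subsection{Proof of Proposition~\ref{main} and Corollary~\ref{rate}}

Fix a servable request, and define
\[
\omega_0(z)=\frac za,\qquad
\omega_{n+1}(z)=\frac{z+b\Phi(\omega_n(z))}{a}.
\]
By Lemma~\ref{cbf} and (F2), every $\omega_n$ is a complete Bernstein function. Since $\Phi$ is nonnegative and increasing, the sequence increases, and it is bounded by $(z+b\Lambda)/a$. Its limit solves \eqref{root} and therefore equals $\omega$. By (F2) and (F1), $1/(a\omega)$ is a Stieltjes function. As $z\le a\omega(z)\le z+b\Lambda$, letting $z\to\infty$ shows that
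\[
\frac1{a\omega(z)}=\int_{[0,\infty)}\frac{\rho(dx)}{z+x}
\]
for a probability measure $\rho$.

The right-hand side of \eqref{loss} is continuous in $s$, because $\tau$ is continuous in probability. Thus \eqref{lt} and uniqueness of Laplace transforms give
\begin{equation}\label{spec}
1-\cP_{i,f}(s)=q\int_{[0,\infty)}e^{-sx}\rho(dx),\qquad s>0 .
\end{equation}
In particular, $\cP_{i,f}(0+)=1-q$. Letting $s\to\infty$ in \eqref{loss} and \eqref{spec}, the law of large numbers gives
\[
\rho(\{0\})=\Big(1-\frac{b(1-q)}{aq}\Big)^+<1 .
\]
This yields the stated value of $\cP_{i,f}(\infty)$, and shows that $\rho$ has positive mass on $(0,\infty)$. Summing \eqref{spec} over the servable requests with the weights in \eqref{ratio} gives \eqref{rep}. Differentiating under the integral,
\[
(-1)^{k+1}\cP^{(k)}(s)=\int x^ke^{-sx}\nu(dx)>0 .
\]

For the corollary, put $S_s=\tau(sb)/s$. Its mean does not depend on $s$, and
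\begin{align*}
\Delta(s)&=\frac qa\big[\E(a-S_s)^+-(a-\E S_s)^+\big]\\
&=\frac qa\min\big\{\E(a-S_s)^+,\ \E(S_s-a)^+\big\}.
\end{align*}
Apply $y^+\le e^{|\theta|sy}/(|\theta|s)$ to the first term if $\theta>0$, and to the second if $\theta<0$. This gives
\[
\Delta(s)\le\frac{q}{a|\theta|s}\,e^{-s[b\Phi(\theta)-a\theta]}.
\]
Hence $\limsup_{s\to\infty}s^{-1}\log\Delta(s)\le-I$. By \eqref{spec}, $\rho$ has no mass on $(0,I)$, and so $\Delta(s)\le\Delta(0+)e^{-Is}$.

Conversely, let $I(x)=\sup_\theta[b\Phi(\theta)-x\theta]$. Cram\'er's theorem \cite[Thm.~2.2.3]{dz} gives $\liminf_n n^{-1}\log\Pr[S_n\in O]\ge-I(x)$ for every open set $O$ containing $x$. Since $\tau(b)$ has an atom at $0$ and unbounded support, the convex function $I(x)$ is finite, and hence continuous, on $(0,\infty)$. For $0<\delta<a/2$,
\[
\Delta(n)\ge\frac{q\delta}a\min\big\{\Pr[S_n<a-\delta],\Pr[S_n>a+\delta]\big\}.
\]
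Take $x=a\mp2\delta$ and let $\delta\to0$. We obtain $\liminf_nn^{-1}\log\Delta(n)\ge-I(a)=-I$.

\subsection{Proof of Proposition~\ref{converse}}

1) Sufficiency follows from Proposition~\ref{main}. For necessity, let $U$ be the contact time and $\lambda$ the inter-contact rate. Here $\tau$ jumps at rate $\lambda$, by copies of $U$. Separate the cases of zero, one, and more jumps in \eqref{loss}. For fixed $s$, as $b\downarrow0$,
\[
\cP_{i,f}(s)-(1-q)=\frac{q\lambda b}{a}\,\E\min(U,sa)+O(b^2).
\]
The left-hand side is nonnegative, and by assumption it has a completely monotone derivative. Functions with these two properties are closed under finite pointwise limits \cite[Ch.~3]{ssv}. Dividing by $b$ and letting $b\downarrow0$, we find that
\[
\E\min(U,t)=\int_0^t\Pr[U>u]\,du
\]
has a completely monotone derivative. By right-continuity, this derivative is $\Pr[U>t]$.

2) Call a period \emph{short} or \emph{long} according to whether it is drawn with rate $n$ or rate $1$. A run of consecutive short periods lasts an exponential time of rate $1$. During the run, $H$ flips at the points of an independent Poisson process of rate $n-1$. As $n\to\infty$, the fraction of any part of the run spent in contact therefore tends to $1/2$ in probability. The value of $H$ in the next long period tends to an independent fair bit.

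A long period is followed by another long period with probability $1/n$. At time $0$, the period is long with probability $1/(2-1/n)$, and $H(0)$ is an independent fair bit. The number of runs and long periods ending in $[0,s]$ is Poisson with mean $s$, for every $n$.

It follows that, for each $s>0$, $T^c$ converges in law to $\int_0^1M(st)dt$. Here $M$ is a stationary Markov chain on $\{0,\frac12,1\}$ with distribution $(\frac14,\frac12,\frac14)$. It leaves each state at rate $1$, moving from $0$ or $1$ to $\frac12$, and from $\frac12$ to $0$ or $1$ with equal probability. Since $\min(2y,1)=y+\frac12-|y-\frac12|$, the ratio converges pointwise to
\[
\cP_*(s)=1-\E\Big|\int_0^1\big(M(st)-\tfrac12\big)dt\Big| .
\]

We have $\E|M(0)-\frac12|=\frac14$. Also, $M-\frac12$ takes both signs on $[0,s]$ only if $M$ jumps at least twice. Hence $0\le\cP_*(s)-\frac34\le s^2$. If $\cP_*$ were concave, then $(\cP_*(s)-\frac34)/s$ would be nonincreasing with limit $0$ at $s=0$, which forces $\cP_*\equiv\frac34$. But $\cP_*(s)\to1$ as $s\to\infty$, by the ergodic theorem. So $\cP_*$ is not concave. As pointwise limits preserve concavity, $\cP_{i,f}$ is concave for at most finitely many $n$.

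\subsection{Proof of Lemma~\ref{gap}}

\emph{Coupling.} Let $A(t)$ be the age of the current period, and set $X(t)=(2H(t)-1)(1+A(t))$. This is a Markov process on $(-\infty,-1]\cup[1,\infty)$. Write $H^x$ for the timeline started from $X(0)=x$. We claim that, for $x\le x'$, there is a coupling with $H^x\le H^{x'}$ at all times.

Let $r_0,r_1$ be the failure rates, and let $\Pi_0,\Pi_1$ be independent unit-rate Poisson processes on $(0,\infty)^2$. A copy with $H=h$ and age $y$ just before time $t$ switches at $t$ if $\Pi_h$ has a point $(t,v)$ with $v\le r_h(y)$. The order of the two copies of $X$ is preserved in each of the following cases.
\begin{itemize}
\item If both have the same value of $H$, the older copy switches only together with the younger, and then they coincide. The younger copy is the lower one when $H=1$ and the upper one when $H=0$. So a switch of the younger copy alone also preserves the order.
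\item If their values of $H$ differ, they almost surely do not switch together. The lower copy jumps to $1$, or the upper copy jumps to $-1$, and again the order is preserved.
\end{itemize}
This proves the claim. For $x=-1$ and $x'=1$, the first switching times are independent. So, with probability $\varepsilon(\ell)$,
\begin{equation}\label{frozen}
H^{-1}\equiv0\quad\text{and}\quad H^{1}\equiv1\quad\text{on }[0,\ell].
\end{equation}

\emph{The future.} Abbreviate $K((H(-u_l))_l)$ to $K$. By the Markov property, $J(d)=\E[K\psi(X(d))]$, where $\psi(x)=\E G((H^x(v_m))_m)$. The coupling shows that $\psi$ is nondecreasing and that
\begin{equation}\label{jump}
\psi(1)-\psi(-1)\ge\varepsilon(\ell)\osc G .
\end{equation}
Write $\psi(x)=\inf\psi+\int_{\inf\psi}^{\sup\psi}\ind\{\psi(x)>y\}dy$. For $h\in\{0,1\}$ and $\gamma\ge0$, put
\[
L_{h,\gamma}(t)=\ind\{H(t)=h,\ A(t)\ge\gamma\}.
\]
The law of $X(t)$ has no atoms. Hence each $\ind\{\psi(X(t))>y\}$ is almost surely a constant, or $L_{1,\gamma}(t)$, or $1-L_{0,\gamma}(t)$, where the form and $\gamma$ depend only on $y$. For $\psi(-1)\le y<\psi(1)$, it equals $L_{1,0}(t)$.

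\emph{The past.} The process $L_{h,\gamma}$ jumps up when a period with $H=h$ reaches age $\gamma$, and jumps down when that period ends. Both kinds of jumps form stationary point processes of intensity $\bar F_h(\gamma)/\mu$.

Seen backwards from a typical upward jump, the timeline equals $h$ for a time $\gamma$. It then continues as a timeline started with value $1-h$ and age $0$. Seen backwards from a typical downward jump, it also equals $h$ for a time $\gamma$. It then continues as a timeline started with value $h$ and age $\gamma$, since the period just completed is conditioned to be longer than $\gamma$. Call these backward paths $B^\uparrow$ and $B^\downarrow$. Campbell's formula for stationary point processes \cite[Ch.~1]{bb} gives
\begin{multline*}
\E\big[K\,(L_{h,\gamma}(d)-L_{h,\gamma}(d'))\big]
=\frac{\bar F_h(\gamma)}{\mu}\\
\times\int_d^{d'}\E\big[K((B^\downarrow(t+u_l))_l)-K((B^\uparrow(t+u_l))_l)\big]dt .
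\end{multline*}
By the coupling, the integrand is nonnegative for $h=1$ and nonpositive for $h=0$. Thus every level $y$ contributes a nonnegative amount to $J(d)-J(d')$.

For $h=1$ and $\gamma=0$, the integrand is at least $\varepsilon(\ell)\osc K$, by \eqref{frozen}. By \eqref{jump}, this case occurs on an interval of levels of length at least $\varepsilon(\ell)\osc G$. The lemma follows.

\subsection{Proof of Proposition~\ref{dfr}}

Write $H=H_{i,j}$, and condition on all the other timelines. Let $w(t)$ be the indicator that no other helper is in contact at time $t$. Put
\[
D(s)=\int_0^Tw(t)H(st)\,dt,\qquad c=\int_0^Tw(t)\,dt-b .
\]
Then $T^c-a=D(s)-c$, so $\min(T^c,a)=T^c-(D(s)-c)^+$. The mean of $T^c$ does not depend on $s$. Hence the conditional gain in $a\cP_{i,f}$ is
\[
\Gamma=\E(D(s)-c)^+-\E(D(s')-c)^+ .
\]

Let $t_l=lT/n$ and $w_l=\int_{t_{l-1}}^{t_l}w(t)dt$. Since $H$ has finitely many jumps on bounded intervals, $\sum_{l=1}^nw_lH(st_l)$ converges boundedly to $D(s)$. We pass from $s$ to $s'$ by stretching the $n-1$ gaps between the sampling times, one at a time, from $sT/n$ to $s'T/n$. The samples always span at most $\ell=s'T$.

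When the $k$th gap is stretched, let $D_-$ and $D_+$ be the weighted sums of the samples before and after it. We have
\[
(D_-+D_+-c)^+=\int_{\mathbb R}\ind\{D_->z\}\,\ind\{D_+>c-z\}\,dz .
\]
Both indicators are nondecreasing functions of the samples. By stationarity, Lemma~\ref{gap} applies for each $z$. So no stretch increases the expectation, and $\Gamma\ge0$.

If $w\equiv1$, then $c=a$, and the product of the two oscillations is
\[
\ind\{0\le z<t_k\}\,\ind\{0\le a-z<T-t_k\}.
\]
Its integral over $z$ is $\min\{t_k,T-t_k,a,b\}$. Summing over $k$ and letting $n\to\infty$ gives
\[
\Gamma\ge\frac{s'-s}{\mu}\,\varepsilon(s'T)^2\int_0^T\min\{t,T-t,a,b\}\,dt .
\]
The last integral equals $ab$, and $w\equiv1$ has probability $\eta$. Averaging over $w$ and dividing by $a$ proves \eqref{gain}.

Finally, suppose that all pairs are independent with DFR durations. The inter-contact times are then unbounded, so $\eta>0$. A request in which the pair is not a user--helper pair is unaffected by $s_{i,j}$. Hence $\cP$ is nondecreasing in every $s_{i,j}$, and strictly increasing in at least one. Raising the factors one after another proves the claim for the common speed.

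\end{document}
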